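# Computing Sound and Complete Abstraction in the Situation Calculus for Regular Theories with Bounded Treewidth and Linear Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstraction lets an agent reason about a few numerical features in place of a relational state. Fang et al. (2025) give a construction of sound and complete abstractions in linear integer arithmetic under six restrictions on the refinement mapping. We replace these restrictions by one condition, determinacy, and make it effective for *regular* theories and mappings. These are written in monadic second-order logic with closed counting terms, have an inductive state constraint, and use programs whose loops move a single pointer. Suppose that the states satisfying the constraint have treewidth at most a given bound and that the counting terms grow linearly. We decide whether a sound and complete abstraction exists when every such state may be initial. If so, we compute one for the given initial knowledge base, in linear integer arithmetic with division by constants. We prove that bounded treewidth and linear growth are exactly what a constraint and its counting terms need for all determinate regular mappings over them to have such abstractions. Existence becomes undecidable if it is asked for a particular initial knowledge base, or if loops may move two pointers.

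## Introduction

Many problems in artificial intelligence become manageable once states that behave alike are merged. In generalized planning, for example, infinitely many instances can be summarized by a few Boolean and counting features, and a plan over the features then solves every instance (Bonet and Geffner 2018).

In reasoning about actions, Banihashemi, De Giacomo, and Lespérance (2017) formalize this idea in the situation calculus. A refinement mapping interprets the fluents and actions of a high-level basic action theory (BAT) by formulas and programs of a low-level one. Soundness and completeness are defined by bisimulation. Cui, Liu, and Luo (2021) add counting and transitive closure.

Fang et al. (2025) study how to compute the high-level theory. Their main result, Theorem 3, describes it by forgetting when the mapping is flat, complete and executability-preserving. Four more restrictions serve to eliminate the forgetting. A high-level action then stands for one low-level action, and a counter changes by at most one. No two features may share a low-level predicate, and preconditions only compare counters with zero. Fang et al. ask for weaker restrictions and for a way to verify them.

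This paper addresses both questions. We first isolate determinacy, an exact condition that applies to arbitrary mappings, and use it to correct an error in their Theorem 3. We then define regular theories and mappings. When their states have bounded treewidth and their counts are linear, we decide determinacy on the states allowed by the state constraint and, if it holds, compute the abstraction (Theorem 2). None of the six restrictions is assumed. Finally, we show that bounded treewidth and linear growth are the exact boundary for this result (Theorem 3), and that it extends neither to reachable states nor to loops with two pointers (Theorem 4).

## Preliminaries

This section fixes notation and states the results that we use from the literature.

### Linear Integer Arithmetic

Terms of linear integer arithmetic (LIA) are built from integers and variables by $+$ and $-$. Formulas are Boolean combinations of Boolean variables, equalities, inequalities and congruences modulo constants. We identify truth values with $0$ and $1$. Quantifiers can be eliminated effectively, so LIA is decidable (Cooper 1972). A subset of $\mathbb N^d$ is LIA-definable iff it is a finite union of *linear sets* $b+\mathbb Np_1+\dots+\mathbb Np_r$ with $b,p_j\in\mathbb N^d$. Both conversions are effective (Ginsburg and Spanier 1966).

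### Situation Calculus

A low-level BAT $\mathcal D^l$ (Reiter 2001; Fang et al. 2025) has finitely many predicate fluents, object constants and action functions with object arguments. Its models have finitely many objects. Rigid predicates are treated as fluents that never change.

We write formulas with the situation suppressed. The initial knowledge base (KB) is a sentence $\mathit{Init}$, and the precondition of $A(\vec x)$ is $\Pi_A(\vec x)$. The successor state axioms give formulas $\Phi_{R,A}(\vec y,\vec x)$ for the value of $R(\vec y)$ after $A(\vec x)$.

A *state* $M$ is a finite nonempty structure for the fluents and constants, and $|M|$ is its number of objects. Every situation of a model has a state. A state is *initial* if it satisfies $\mathit{Init}$. Each initial state is the state of $S_0$ in some model (Pirri and Reiter 1999; Fang et al. 2025, Lemma 3).

The theory comes with a *state constraint* $\Gamma$, which is a conjunct of $\mathit{Init}$ and which the other axioms force to hold in all executable situations. States satisfying $\Gamma$ are *legal*. We call $\Gamma$ *inductive* if possible actions lead from legal states to legal states. In that case $\mathcal D^l_\Gamma$ denotes $\mathcal D^l$ with $\mathit{Init}$ replaced by $\Gamma$.

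**Example 1.** In the blocks world, $\Gamma$ says that $on$ arranges the blocks in disjoint towers, that at most one block is held, and that a held block occurs in no $on$ atom. The action $unstack(x,y)$ takes a clear block $x$ from $y$ into the empty gripper. The action $putdown(x)$ puts the held block on the table. The constraint is inductive. Initially the gripper is empty and some block is above the block $C$. ∎

### Golog

Golog programs (Levesque et al. 1997) are given by
$$\delta::= nil\mid A(\vec t\,)\mid \phi?\mid \delta;\delta\mid (\delta\,|\,\delta)\mid \pi x.\delta\mid\delta^*,$$
where $x$ ranges over objects. The states of the situations $s'$ with $Do(\delta,s,s')$ depend only on the state $M$ of $s$. We write $M\to_\delta M'$ when $M'$ is one of them.

### Monadic Second-Order Logic and Treewidth

Monadic second-order logic (MSO) adds quantification over sets of objects to first-order logic. It expresses transitive closures of definable binary relations, such as $on^+$ and $on^*$.

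The *Gaifman graph* of a state joins distinct objects that occur together in a true atom. A *tree decomposition* is a tree of sets of objects, called bags. Each true atom must have its arguments in one bag, and the bags containing any given object must form a nonempty subtree. The state has *treewidth* at most $w$ if it has a decomposition with bags of size at most $w+1$. This agrees with the treewidth of its Gaifman graph.

We use three facts. In the first two, trees are finite and labelled by a ranked alphabet.

* **(F1)** The trees satisfying an MSO sentence effectively form a regular tree language, so MSO is decidable on trees (Thatcher and Wright 1968). Their prefix notations form a context-free language. Hence their vectors of label counts form an effectively LIA-definable set (Parikh 1966).
* **(F2)** Let $\phi(\vec x)$ be an MSO formula that is satisfiable on trees. The largest number of tuples satisfying $\phi$ in a tree with at most $n$ nodes is $\Theta(n^k)$ for a computable $k\in\mathbb N$. One can compute an MSO formula that defines, in every tree, a function from these tuples to $k$-tuples of nodes, with fibres of size bounded independently of the tree (Gallot, Lhote, and Nguyễn 2026, Claim 1.2 and Theorem 1.3).
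* **(F3)** Every square grid is a minor of some member of any graph class of unbounded treewidth (Robertson and Seymour 1986).

## Linear Integer Situation Calculus

We next recall the high-level language of Fang et al. It has finitely many ground actions, $p$ predicate fluents and $k$ integer fluents. Fluents take only a situation argument, so their values form an *abstract state* in $\mathbb V=\{0,1\}^p\times\mathbb Z^k$.

In a *linear integer BAT* (LIBAT), the initial KB and the preconditions are LIA formulas. The successor state axioms have the forms
$$P(do(a,s))\equiv\bigvee_i(a=\alpha_i\wedge\gamma_i^+[s])\vee\Big[P(s)\wedge\neg\bigvee_j(a=\beta_j\wedge\gamma_j^-[s])\Big],$$
$$f(do(a,s))=y\equiv\bigvee_i(y=t_i[s]\wedge a=\alpha_i\wedge\gamma_i^+[s])\vee\Big[y=f(s)\wedge\neg\bigvee_j(a=\beta_j\wedge\gamma_j^-[s])\Big].$$
Here the $\gamma$'s are LIA formulas, the $t_i$ are LIA terms, and the last right-hand side determines exactly one $y$. A *LIBAT with division* also allows $t_i=\lfloor t/c\rfloor$ for an LIA term $t$ and a positive integer $c$.

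Such a theory specifies a set $I\subseteq\mathbb V$ of initial abstract states. It also specifies, for each action $\alpha$, a partial function $F_\alpha$ on $\mathbb V$ that is defined where $\alpha$ is possible. We call any such family $(I,(F_\alpha))$ a *high-level theory*, whether or not LIA defines it. It has a model starting in each $u\in I$.

## An Exact Condition for Abstraction

This section determines when some high-level theory is a sound and complete abstraction.

A *refinement mapping* $m$ gives a closed program $m(\alpha)$ for each high-level action, a sentence $m(P)$ for each predicate fluent, and a closed counting term $m(f)=\#\vec x.\phi(\vec x)$ for each integer fluent. Evaluating these sentences and terms in a state $M$ gives its abstract state $h(M)$.

An *$m$-bisimulation* is a relation between the situations of a high-level and a low-level model. It relates the initial situations, and each related pair $(s_h,s_l)$ satisfies the following for all $\alpha$.

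* **atom:** The abstract state of $s_h$ is $h(M)$, where $M$ is the state of $s_l$.
* **forth:** If $Do(m(\alpha),s_l,s_l')$, then $Poss(\alpha,s_h)$ and $do(\alpha,s_h)$ is related to $s_l'$.
* **back:** If $Poss(\alpha,s_h)$, then $do(\alpha,s_h)$ is related to some $s_l'$ with $Do(m(\alpha),s_l,s_l')$.

A high-level theory is a *sound* abstraction of $\mathcal D^l$ if each model of $\mathcal D^l$ is $m$-bisimilar to one of its models. It is *complete* if each of its models is $m$-bisimilar to a model of $\mathcal D^l$.

A state is *reachable* if a sequence of programs $m(\alpha)$ leads to it from an initial state. Put
$$out_\alpha(M)=\{h(M')\mid M\to_{m(\alpha)}M'\}.$$

**Definition 1.** The mapping $m$ is *determinate* on a class $K$ of states iff, for all $\alpha$ and all $M,N\in K$ with $h(M)=h(N)$, the sets $out_\alpha(M)$ and $out_\alpha(N)$ are equal and have at most one element.

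Let $I_m=\{h(M)\mid M\text{ is initial}\}$, and let
$$T^K_\alpha=\{(h(M),v)\mid M\in K,\ v\in out_\alpha(M)\},\qquad U^K_\alpha=\{h(M)\mid M\in K,\ out_\alpha(M)=\emptyset\}.$$
Then $m$ is determinate on $K$ iff
$$\text{each }T^K_\alpha\text{ is a partial function whose domain is disjoint from }U^K_\alpha.\tag{1}$$

The following theorem is a numerical counterpart of the characterization by Luo et al. (2020).

**Theorem 1.** *Let $\mathcal D^l$ and $m$ be arbitrary.*

1. *If $K$ contains the reachable states and $m$ is determinate on $K$, then $(I_m,(T^K_\alpha))$ is a sound and complete abstraction of $\mathcal D^l$.*
2. *Some high-level theory is a sound and complete abstraction of $\mathcal D^l$ iff $m$ is determinate on the reachable states.*
3. *For inductive $\Gamma$, the following are equivalent: $m$ is determinate on the legal states; $\mathcal D^l_\Gamma$ has a sound and complete abstraction; such an abstraction exists for every initial KB that entails $\Gamma$.*

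Fang et al. use three stronger conditions.

* The mapping is *flat* if each $m(\alpha)$ is a guarded action $\pi\vec x.\psi(\vec x)?;A(\vec x,\vec c)$ and each $m(P)$ has the form $\exists\vec y.\phi(\vec y)$.
* A flat mapping is *complete* if, for each guarded action and each feature with body $\phi$, the action either preserves $\phi$ on all tuples or switches it, in a fixed direction, on a tuple of its arguments. For a counting term no other tuple may change. For a predicate that is switched off, $\phi$ must have at most one witness.
* The mapping is *executability-preserving* if reachable states with the same abstract state admit the same programs $m(\alpha)$.

**Proposition 1.** *A flat, complete and executability-preserving mapping is determinate on the reachable states.*

Thus Theorem 1 covers the hypotheses of their Theorem 3. That theorem, however, assumes a property of reachable states and forms its preconditions from all legal states. It fails as stated for this reason.

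**Example 2.** Let $\Gamma=\top$ and $\mathit{Init}=\neg\exists x.q(x)$. Let $A(x)$ have precondition $q(x)$ and no effect. Take $m(\alpha)=\pi x.\top?;A(x)$ and $m(P)=\exists x.r(x)$. This mapping is flat and complete. It is executability-preserving, as $m(\alpha)$ is blocked in every reachable state. Yet forgetting $q$ and $r$ in $(\exists x.q(x))\wedge(P\equiv\exists x.r(x))$ leaves no condition on $P$. Their theory therefore makes $\alpha$ possible initially, which violates **back**.

The elimination of forgetting in their Proposition 7 also needs a further assumption on counts. For $m(f)=\#(x,y).r(x)\wedge r(y)$, it translates $\exists x,y.\,r(x)\wedge r(y)$ to $f>0$, although $f$ must be a square. ∎

## Computing Sound and Complete Abstraction

We now make Theorem 1 effective. We describe the admissible inputs, give the construction, and then show that its restrictions are needed.

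### Regular Theories and Mappings

A *count* is a closed term $\#\vec x.\phi$ with $\phi$ in MSO. It is *linear* if its value on legal states $M$ is $O(|M|)$. Every count with one variable is linear. A *counting sentence* results from an LIA formula by substituting MSO sentences for the Boolean variables and counts for the integer variables.

A *pointer* is a unary fluent that holds of at most one object in each legal state. A program is *simple* if its tests are in MSO and each of its loops moves a single pointer. The latter means that the successor state axioms of the actions in the loop change only that pointer and nullary fluents. All loop-free programs with MSO tests are simple. So is the navigation loop $(\pi x,y.\,(at(x)\wedge road(x,y))?;move(x,y))^*$ for a pointer $at$.

**Definition 2.** The pair $(\mathcal D^l,m)$ is *regular* iff

1. $\Gamma$ is an inductive MSO sentence, and all $\Pi_A$ and $\Phi_{R,A}$ are in MSO;
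2. $\mathit{Init}$ and all $m(P)$ are counting sentences, and all $m(f)$ are counts;
3. each $m(\alpha)$ is $\chi_1?;\delta_1\,|\cdots|\,\chi_r?;\delta_r$, with counting sentences $\chi_i$ (possibly $\top$) and closed simple programs $\delta_i$.

The pair is *linear* if all its counts are linear. It has *width* $w$ if every legal state has treewidth at most $w$.

**Example 3.** In the blocks world, take the features
$$\mathit{Above}\mapsto\#x.on^+(x,C),\qquad \mathit{Below}\mapsto\#x.on^+(C,x),$$
$$\mathit{Stacked}\mapsto\#(x,y).on(x,y),\qquad \mathit{Holding}\mapsto\exists x.holding(x),$$
and the actions

* $\mathit{Remove}\mapsto\pi x,y.\,on^+(x,C)?;unstack(x,y);putdown(x)$;
* $\mathit{Other}\mapsto\pi x,y.\,\neg on^*(x,C)?;unstack(x,y);putdown(x)$;
* $\mathit{Free}\mapsto\pi y.\,unstack(C,y);putdown(C)$.

The pair is regular, linear and of width $1$. The mapping is not flat, and three features share the predicate $on$. ∎

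### The Construction

The first step describes the outcomes of a program inside its starting state.

**Proposition 2.** *Assume item 1 of Definition 2. For a simple program $\delta$, one can compute MSO formulas $G(\vec Z)$ and $E_R(\vec y,\vec Z)$, one for each fluent $R$, with the following property. For legal $M$, we have $M\to_\delta M'$ iff some value of the object and set parameters $\vec Z$ satisfies $G$ in $M$, and $M'$ results from $M$ by reinterpreting each $R$ as $E_R$ at that value.*

Let $\phi^E$ be $\phi$ with each atom $R(\vec t\,)$ replaced by $E_R(\vec t,\vec Z)$, renaming bound variables as needed. Then $\phi^E$ has in $M$ the value that $\phi$ has in $M'$. The same holds for counts.

The second step takes the place of forgetting.

**Proposition 3.** *Given $w$, an MSO sentence $\theta$ and counts $\tau_1,\dots,\tau_d$, let $K$ consist of the finite models of $\theta$ of treewidth at most $w$. It is decidable whether all $\tau_i$ are $O(|M|)$ on $K$. If they are, one can compute an LIA formula defining $\{(\tau_1(M),\dots,\tau_d(M))\mid M\in K\}$.*

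The third step produces the terms of the successor state axioms.

**Proposition 4.** *Let $g:D\to\mathbb N$, with $D\subseteq\{0,1\}^p\times\mathbb N^k$, be given by an LIA formula for its graph. One can compute a finite LIA-definable partition of $D$ and, for each part, a term $\lfloor t/c\rfloor$ that equals $g$ on it. It is decidable whether this can be done with LIA terms alone, and if so such terms can be computed.*

The three steps combine to give our main result.

**Theorem 2.** *There is an algorithm that, given $w$ and a regular linear pair $(\mathcal D^l,m)$ of width $w$, does the following.*

1. *It decides whether $m$ is determinate on the legal states, that is, whether $\mathcal D^l_\Gamma$ has a sound and complete abstraction.*
2. *If so, it outputs a LIBAT with division that is a sound and complete abstraction of $\mathcal D^l$. Only the initial KB of the output depends on $\mathit{Init}$.*
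3. *It decides whether $\mathcal D^l_\Gamma$ has a sound and complete LIBAT without division. If so, the output in item 2 is a LIBAT.*

The width bound is the only hypothesis taken on trust. Given that bound, Proposition 3 decides linearity. It also decides inductiveness and the pointer property, since each says that no legal state satisfies a certain MSO sentence.

**Example 4.** In Example 3, the abstract states of legal states are those satisfying
$$\Lambda:\quad \mathit{Above}\ge0\wedge\mathit{Below}\ge0\wedge\mathit{Above}+\mathit{Below}\le\mathit{Stacked}.$$
The mapping is determinate on the legal states. The initial KB is $\Lambda\wedge\neg\mathit{Holding}\wedge\mathit{Above}>0$. Each action requires $\Lambda\wedge\neg\mathit{Holding}$ and behaves as follows.

| Action | Further precondition | Effect |
|---|---|---|
| $\mathit{Remove}$ | $\mathit{Above}>0$ | decrement $\mathit{Above}$ and $\mathit{Stacked}$ |
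| $\mathit{Other}$ | $\mathit{Above}+\mathit{Below}<\mathit{Stacked}$ | decrement $\mathit{Stacked}$ |
| $\mathit{Free}$ | $\mathit{Above}=0\wedge\mathit{Below}>0$ | set $\mathit{Below}$ to $0$, decrement $\mathit{Stacked}$ |

Division can be necessary. On a single tower, consider an action that unpaints the first, third, fifth, … red block. It takes $f=\#x.red(x)$ to $\lfloor f/2\rfloor$, which no LIBAT expresses. ∎

If determinacy is already known, it suffices that the abstract states have representatives of small treewidth.

**Corollary 1.** *Let $(\mathcal D^l,m)$ be regular, linear and determinate on the legal states. Suppose that each initial state has the abstract state of an initial state of treewidth at most $w$. Suppose also that each reachable state has the abstract state of a legal state of treewidth at most $w$. Then the algorithm, run with $w$, outputs a sound and complete abstraction of $\mathcal D^l$.*

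For instance, let a robot navigate an arbitrary strongly connected map to a dirty location and clean it. Every number of dirty locations already occurs on a two-way path, so $w=1$ suffices for that feature.

Some loops that change many objects can be added afterwards. For a high-level program $\gamma$, let $m(\gamma)$ result from replacing its actions and fluents by their refinements.

**Corollary 2.** *Suppose that the test in item 1 of Theorem 2 succeeds. Let $\gamma$ be built from high-level actions and LIA tests by sequence, choice and iteration, where each loop body adds a fixed vector to the abstract state whenever it is executed. Then Theorem 2 also holds for $m$ extended by a new action with refinement $m(\gamma)$.*

For example, $\mathit{Remove}^*;(\mathit{Above}=0)?$ subtracts $\mathit{Above}$ from $\mathit{Stacked}$ and sets $\mathit{Above}$ to $0$.

### Necessity of the Restrictions

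Fix an MSO sentence $\Gamma_0$ and counts $\vec\tau$ over its vocabulary. A regular pair is *built on* $(\Gamma_0,\vec\tau)$ if three conditions hold: its constraint entails $\Gamma_0$; its additional fluents add no edge to the Gaifman graph of a legal state; and each of its counts belongs to $\vec\tau$ or has one variable.

**Theorem 3.** *The following are equivalent.*

1. *The finite models of $\Gamma_0$ have bounded treewidth, and all counts in $\vec\tau$ are linear on them.*
2. *Every pair built on $(\Gamma_0,\vec\tau)$ that is determinate on the legal states has a sound and complete LIBAT with division.*
3. *Item 2 holds for the pairs whose mapping is flat and complete.*

*Moreover, if the treewidth is unbounded, it is undecidable whether $\mathcal D^l_\Gamma$ has a sound and complete LIBAT, even for linear pairs built on $(\Gamma_0,\vec\tau)$ with flat and complete mappings.*

The remaining limits appear already on a single tower of blocks.

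**Theorem 4.** *Consider linear pairs of width $1$.*

1. *For regular pairs with flat and complete mappings, it is undecidable whether $\mathcal D^l$ has a sound and complete LIBAT. No algorithm outputs one for all such pairs that are executability-preserving and have one.*
2. *If Definition 2 allows loops that move two pointers, it is undecidable whether $\mathcal D^l_\Gamma$ has a sound and complete LIBAT.*
3. *For regular pairs, determinacy on the legal states is not decidable in elementary time.*

By item 1, no effective construction can repair the error in Example 2 under the original three hypotheses alone.

## Related Work

Luo et al. (2020) characterize sound and complete abstractions by forgetting. Under a Markovian restriction they obtain BATs with second-order axioms, which are computable in the propositional case. Luo (2023) verifies propositional abstractions by model checking. Theorem 1 adapts this line of thought, and Lemma 1 below restates Theorems 1 and 2 of Fang et al. in terms of states. Our main contribution is the effective result and its boundary.

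In generalized planning, Bonet, Francès, and Geffner (2019) learn abstractions from samples. Cui, Kuang, and Liu (2023) verify a sufficient condition for the soundness of a given abstraction. Dong et al. (2025) generate sound and complete abstractions with unit increments and decrements for proper baggable STRIPS domains, and they also choose the features. Banihashemi, Lespérance, and Mancanelli (2026) build abstractions through validated steps supplied by an engineer. Bouajjani et al. (2006) translate list programs into bisimilar counter automata whose counters are fixed by the construction. In contrast, Theorem 2 takes the features as input and decides whether they suffice.

Our tools have earlier sources. Semilinearity of MSO-definable cardinalities on tree-like graphs is due to Courcelle (1995); see also Courcelle and Engelfriet (2012) and Herrmann, Peth, and Rudolph (2024). Proposition 3 combines that argument with (F2), which extends work of Bojańczyk (2023) on words. Translating loop-free code into MSO is familiar from pointer verification (Møller and Schwartzbach 2001). The piecewise affine form of LIA-definable functions is folklore. Corollary 2 uses loop acceleration (Boigelot and Wolper 1994), and the grid argument in Theorem 3 follows Seese (1991).

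## Conclusions and Future Work

For regular linear pairs of bounded width, one decidable condition replaces the six restrictions of Fang et al. It is exactly the condition under which an abstraction exists for every initial KB, and the abstraction can then be computed. Bounded treewidth and linear growth are necessary in the sense of Theorem 3.

Regularity and the width bound are not among the assumptions of Fang et al., so Theorem 2 does not cover every input of their translation. Their translation is also much cheaper where it applies. Two directions remain: finding useful fragments of elementary complexity, and using the determinacy test to guide a search for features.

## Appendix: Supplemental Proofs

**Lemma 1.** *A high-level theory $(I,(F_\alpha))$ is a sound and complete abstraction of $\mathcal D^l$ iff $I=I_m$ and, for all $\alpha$ and all reachable $M$,*
$$out_\alpha(M)=\{v\mid (h(M),v)\in F_\alpha\}.\tag{2}$$

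*Proof.* ($\Rightarrow$) Every initial state starts a low-level model, so soundness and **atom** give $I_m\subseteq I$. Every $u\in I$ starts a high-level model, so completeness gives $I\subseteq I_m$.

A reachable $M$ is the state of a situation $s_l$ obtained from $S_0$ by programs $m(\alpha)$ in some model. By soundness and repeated use of **forth**, an $m$-bisimulation relates $s_l$ to a situation with abstract state $h(M)$. Now **forth** and **atom** give $\subseteq$ in (2), while **back** and **atom** give $\supseteq$.

($\Leftarrow$) Since $I=I_m$, each model of either theory can be paired with a model of the other that starts in the same abstract state. Relate $s_h$ to $s_l$ when the state $M$ of $s_l$ is reachable and $s_h$ has abstract state $h(M)$. By (2), this is an $m$-bisimulation. ∎

**Proof of Theorem 1**

If $m$ is determinate on $K$, then $T^K_\alpha$ is a partial function that satisfies (2) for every $M\in K$. Lemma 1 gives item 1, and hence the "if" part of item 2. Conversely, (2) implies determinacy on the reachable states.

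For item 3, inductiveness makes all reachable states legal whenever the initial KB entails $\Gamma$. By item 1, determinacy on the legal states therefore gives an abstraction for every such KB, including $\Gamma$ itself. The reachable states of $\mathcal D^l_\Gamma$ are exactly the legal states, so item 2 closes the cycle. ∎

**Proof of Proposition 1**

Fix $\alpha$ and a high-level fluent. By completeness, all executions of $m(\alpha)$ from reachable states act on this fluent in the same way: they preserve it, make it true, make it false, increment it or decrement it. So $h(M)$ determines the only possible element of $out_\alpha(M)$. By executability preservation, $h(M)$ also determines whether $out_\alpha(M)$ is empty. ∎

**Proof of Proposition 2**

We use induction on $\delta$. Free variables of $\delta$ may occur in $G$ and $E$. As $\Gamma$ is inductive, every state met in an execution from a legal state is legal.

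* For $nil$ and $\phi?$, take $G=\top$ and $G=\phi$ respectively, with $E_R=R(\vec y)$.
* For $A(\vec t\,)$, take $G=\Pi_A(\vec t\,)$ and $E_R=\Phi_{R,A}(\vec y,\vec t\,)$.
* For $\delta_1;\delta_2$, make the parameters disjoint. Take $G=G_1\wedge G_2^{E_1}$ and $E_R=(E_{2,R})^{E_1}$.
* For $\delta_1|\delta_2$, add a set parameter $Z$. Take $G=(Z\ne\emptyset\wedge G_1)\vee(Z=\emptyset\wedge G_2)$, and define $E_R$ by the same case distinction.
* For $\pi x.\delta_1$, add $x$ to the parameters.

Finally, let $\delta=\delta_1^*$ move the pointer $ptr$. Let $Q$ be the finite set of pairs consisting of a valuation of the nullary fluents and one further bit. For $q\in Q$ and an object $z$, let $M[q,z]$ be $M$ with the nullary fluents set as in $q$, and with $ptr$ equal to $\{z\}$ or $\emptyset$ according to the bit. Every state obtained from $M$ by repeating $\delta_1$ is legal and agrees with $M$ on the other fluents, so it has this form.

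In $G_1$ and $E_1$, replace $ptr$ and the nullary fluents by their definitions in $M[q,z]$. This yields an MSO formula $step_{q,q'}(z,z')$ saying that, for some parameters, $G_1$ holds in $M[q,z]$ and $E_1$ defines $M[q',z']$ there. If $M[q,z]$ is legal, the formula holds iff $M[q,z]\to_{\delta_1}M[q',z']$, and then $M[q',z']$ is legal too.

Let $reach_{q'}(z')$ say that $z'\in X_{q'}$ for every family of sets $(X_q)_{q\in Q}$ with two properties: $z\in X_q$ whenever $M[q,z]=M$, and the family is closed under the $step$ formulas. This is an MSO formula, and it holds iff $M\to_\delta M[q',z']$. For each $q'$, take $reach_{q'}(z')$ as the guard, with parameter $z'$ and with the formulas defining $M[q',z']$. Combine these finitely many alternatives as in the case of choice. ∎

The next lemma is a standard encoding. We prove it because we need the tree and the state to have the same size.

**Lemma 2.** *For a finite relational vocabulary and a number $w$, one can compute a ranked alphabet and MSO formulas that define a structure $M_t$ on the nodes of each tree $t$. Up to isomorphism, the $M_t$ are exactly the finite nonempty structures of treewidth at most $w$.*

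*Proof.* Consider rooted forests in which each node carries a colour in $\{0,\dots,w\}$ and a set of expressions $R(j_1,\dots,j_r)$, where $R$ has arity $r$ and the $j_i$ are colours. Let $a_j(v)$ be the nearest ancestor of $v$ with colour $j$, counting $v$ itself. An expression at $v$ makes $R(a_{j_1}(v),\dots,a_{j_r}(v))$ true if these ancestors exist. No other atom is true.

Give $v$ the bag consisting of the existing $a_j(v)$. A node $u$ lies in this bag iff $v$ is $u$, or $v$ is below $u$ and the colour of $u$ does not recur on the path down to $v$. These nodes $v$ form a subtree. Hence the structure has treewidth at most $w$.

Conversely, take a rooted decomposition with bags of size at most $w+1$ and a nonempty root bag. A node *introduces* the objects of its bag that are not in its parent's bag. Contract each node that introduces nothing into its parent, and expand each node that introduces several objects into a chain. Now each node introduces exactly one object, and we identify the two.

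Colour the nodes from the root down so that each bag has distinct colours. If $u$ lies in the bag of $v$, then it lies in all bags between them, so no other node on that path has its colour $j$. Thus $u=a_j(v)$. Each true atom can therefore be recorded at a node whose bag contains its arguments.

The first-child/next-sibling encoding turns these forests into ranked trees with the same nodes, where the labels also record which children are present. The ancestor relation of the forest, and hence each $R$, is MSO-definable in the tree. ∎

**Proof of Proposition 3**

Replace constants by unary predicates, and add to $\theta$ that these are singletons. Let $\tau_i=\#\vec x.\phi_i$. By Lemma 2, translate $\theta$ and $\phi_i$ into formulas $\hat\theta$ and $\hat\phi_i$ on trees.

If $\hat\theta\wedge\hat\phi_i$ is unsatisfiable, which (F1) decides, then $\tau_i$ is zero on $K$. Otherwise (F2) computes its degree of growth. Since $|M_t|$ is the number of nodes of $t$, the count is $O(|M|)$ on $K$ iff this degree is at most $1$.

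In that case (F2) provides an MSO-definable map from the satisfying tuples to nodes, with bounded fibres. For degree $0$, send every tuple to the root. The statement that no fibre has more than $B$ elements is in MSO, so by (F1) we find a bound $B_i$ by trying $B=1,2,\dots$. Let $Y_{ij}$ be the MSO-definable set of nodes with at least $j$ preimages. For every $t$ satisfying $\hat\theta$,
$$\tau_i(M_t)=\sum_{j=1}^{B_i}|Y_{ij}|.$$

Extend the labels to record membership in all $Y_{ij}$. The correctly labelled trees satisfying $\hat\theta$ are MSO-definable. By (F1), their label counts form an effectively LIA-definable set. The required set is its image under a linear map. ∎

**Proof of Proposition 4**

Treat each valuation of the Boolean coordinates separately, so that $D\subseteq\mathbb N^k$. Write the graph of $g$ as a finite union of linear sets
$$L=(b,e)+\mathbb N(p_1,e_1)+\dots+\mathbb N(p_r,e_r).$$
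For each $L$, consider the system
$$\lambda\cdot p_j=e_j\qquad(j=1,\dots,r).\tag{3}$$

Suppose that $\sum_jn_jp_j=0$ with $n_j\in\mathbb Z$. The positive and negative parts of $(n_j)$ give two points of $L$ with the same argument. As $g$ is a function, $\sum_jn_je_j=0$. Hence (3) has a solution $\lambda\in\mathbb Q^k$, and $g(u)=e+\lambda\cdot(u-b)$ on the projection of $L$. Clearing denominators gives a term $\lfloor t/c\rfloor$. Removing from each projection the earlier ones gives the partition.

Whether (3) has an integer solution is decidable. If it has one for every $L$, we obtain LIA terms. Conversely, suppose that at each point of $D$ the function $g$ equals one of the LIA terms $t_1,\dots,t_\ell$. Fix $L$. The polynomial
$$\prod_{i=1}^{\ell}\Big(t_i\big(b+\textstyle\sum_jn_jp_j\big)-e-\sum_jn_je_j\Big)$$
vanishes on $\mathbb N^r$, so it is the zero polynomial. One of its factors is therefore zero. The coefficient vector of the corresponding $t_i$ is an integer solution of (3). ∎

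**Proof of Theorem 2**

Let $K$ be the class of legal states of treewidth at most $w$. By hypothesis, it contains all legal states.

*Extending Proposition 3.* An MSO sentence $\psi$ holds iff the linear count $\#x.\psi$, with $x$ fresh, is positive. The truth value of a counting sentence is thus an LIA condition on finitely many counts. Add these counts as coordinates and eliminate them afterwards. Provided that all counts are linear, Proposition 3 then allows counting sentences both as coordinates and as further conditions on the models.

*Computing the sets.* Apply this with $\theta=\Gamma$, the coordinates of $h$ and the condition $\mathit{Init}$. We obtain an LIA formula for $I_m$.

Let $m(\alpha)=\chi_1?;\delta_1|\cdots|\chi_r?;\delta_r$, and let $G_i,E_i$ describe $\delta_i$ as in Proposition 2. Using the condition $\bigwedge_i\neg(\chi_i\wedge\exists\vec Z.G_i)$ in place of $\mathit{Init}$, we obtain a formula for $U^K_\alpha$.

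For $T^K_\alpha$, fix $i$ and regard $\vec Z$ as new constants and unary predicates. This does not change the treewidth. Take $\theta=\Gamma\wedge G_i$, the condition $\chi_i$, and the coordinates
$$m(P),\quad m(f),\quad m(P)^{E_i},\quad m(f)^{E_i}$$
for all $P$ and $f$. Their value is $(h(M),h(M'))$, where $M'$ is the outcome selected by $\vec Z$. The new counts are linear on the models of $\theta$. Indeed, $M'$ is legal and has the same objects as $M$, so $\tau^{E_i}$ has the value $\tau(M')=O(|M|)$. The union of the resulting sets over all $i$ is $T^K_\alpha$.

*Item 1.* Condition (1) is now a sentence of LIA, and we decide it. The equivalent formulation is Theorem 1(3).

*Item 2.* Take $I_m$ as the initial KB and the domain of $T^K_\alpha$ as the precondition of $\alpha$. For a predicate fluent $P$ and an action $\alpha$, let $\gamma^+$ and $\gamma^-$ define the parts of this domain on which $T^K_\alpha$ makes $P$ true and false, respectively.

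For an integer fluent $f$, apply Proposition 4 to the $f$-coordinate of $T^K_\alpha$, using LIA terms when possible. The parts and terms serve as the $\gamma_i^+$ and $t_i$ for $\alpha$, and the domain serves as $\gamma^-$. Each axiom determines a unique value. The result is the high-level theory $(I_m,(T^K_\alpha))$, which is sound and complete by Theorem 1(1). Only $I_m$ depends on $\mathit{Init}$.

*Item 3.* If every application of Proposition 4 yields LIA terms, then the output is a LIBAT, also for $\mathit{Init}=\Gamma$. Conversely, let a LIBAT $(I,(F_\alpha))$ be sound and complete for $\mathcal D^l_\Gamma$. All legal states are reachable there, so $T^K_\alpha\subseteq F_\alpha$ by Lemma 1. Each integer coordinate of $T^K_\alpha$ is then given piecewise by the finitely many LIA terms of a successor state axiom. Hence every application of Proposition 4 yields LIA terms. ∎

**Proof of Corollary 1**

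The computation above uses the treewidth only of the starting state $M$, not that of its outcomes. It therefore yields $T^K_\alpha$ and $U^K_\alpha$ for the class $K$ of legal states of treewidth at most $w$. By the assumption on initial states, it also yields $I_m$. The test succeeds because $m$ is determinate on $K$.

For reachable $M$, choose $N\in K$ with $h(N)=h(M)$. Then
$$out_\alpha(M)=out_\alpha(N)=\{v\mid(h(M),v)\in T^K_\alpha\},$$
and Lemma 1 applies. ∎

**Proof of Corollary 2**

Let $K$ be the class of legal states, and let $T_\gamma$ be the input-output relation of $\gamma$ in the computed theory. For legal $M$,
$$\{h(M')\mid M\to_{m(\gamma)}M'\}=\{v\mid(h(M),v)\in T_\gamma\}.$$
This holds for actions by determinacy and for tests by the definition of $h$. It is preserved by choice, sequence and iteration, since all outcomes are legal.

Tests, unions and compositions preserve LIA-definability. If a loop body has the relation $\{(u,u+d)\mid u\in D\}$, then the loop is defined by
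$$\exists n\ge0.\ v=u+nd\wedge\forall j\,(0\le j<n\supset u+jd\in D).$$
So we can compute $T_\gamma$. We also compute $W=h(K)$, as we did $I_m$.

For the new action $\beta$, we have $T^K_\beta=T_\gamma\cap(W\times\mathbb V)$ and $U^K_\beta=W\setminus\operatorname{dom}T_\gamma$. The proofs of items 1–3 of Theorem 2 use only these sets. ∎

In the last two proofs, $idle(x)$ is an action that is always possible and has no effect. The *trivial feature* is a predicate fluent refined to $\exists x.\top$.

**Proof of Theorem 3**

Under item 1, every pair built on $(\Gamma_0,\vec\tau)$ is linear and has bounded width, so Theorem 2 gives item 2. Item 2 implies item 3.

Suppose that item 1 fails. Take $\mathit{Init}=\Gamma$, the single low-level action $idle$, and $m(\alpha)=\pi x.\top?;idle(x)$. For any constraint and any counts as features, this mapping is flat, complete and determinate on the legal states. By Lemma 1, item 3 fails if $I_m$ is not LIA-definable. We arrange this in each of two cases.

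*Case 1: some $\tau$ in $\vec\tau$ is not linear.* Take $\Gamma=\Gamma_0$ and the features $\#x.\top$ and $\tau$. Then $I_m=\{(|M|,\tau(M))\mid M\models\Gamma_0\}$ has finitely many points with each first coordinate. If it were a finite union of linear sets, every period with first coordinate $0$ would be zero. This would give $\tau(M)=O(|M|)$, a contradiction.

*Case 2: the treewidth is unbounded.* Add a unary fluent $node$ and binary fluents $link$, $hor$ and $ver$. Define
$$right(x,y)\doteq node(x)\wedge node(y)\wedge\exists u,v.\,link^*(x,u)\wedge hor(u,v)\wedge link^*(v,y),$$
and define $up$ in the same way from $ver$. Let $\Gamma$ be $\Gamma_0$ together with the following MSO conditions.

* The new binary fluents hold only on edges of the original Gaifman graph.
* Each of $right$ and $up$ partitions $node$ into directed paths, called rows and columns. Every row meets every column exactly once.
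* If $right(x,y)$, then every node in the column of $x$ has a $right$-successor in the column of $y$. The same holds for $up$ and rows.
* Zero or more diagonal steps, each a $right$ step followed by an $up$ step, lead from some node without predecessors to a node without successors.

By the second and third conditions, all rows visit the columns in the same order, and all columns visit the rows in the same order. So the nodes form a rectangular grid, and the last condition makes it a nonempty square.

Every side length $n\geq1$ occurs. By (F3), the Gaifman graph of some model of $\Gamma_0$ has an $n\times n$ grid minor. Let $node$ select one vertex in each branch set, and let $link$ contain the edges inside branch sets in both directions. Let $hor$ and $ver$ contain one suitably directed edge for each horizontal and vertical grid edge. This state is legal.

With the single feature $\#x.node(x)$, the set $I_m$ consists of the positive squares. It is not eventually periodic, so it is not LIA-definable.

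*Undecidability.* Continue Case 2. For a Turing machine, add unconstrained unary fluents for the cell labels of its computation tables. Let $\eta$ be the usual first-order sentence over $right$ and $up$ saying that every node has exactly one label and that the grid is the padded table of a halting computation on empty input. Some legal state satisfies $\eta$ iff the machine halts, and the legal states without labels falsify $\eta$.

Take only the trivial feature and $m(\alpha)=\pi x.\eta?;idle(x)$. If the machine does not halt, the LIBAT in which the feature is true and $\alpha$ is never possible is sound and complete. If it halts, $m$ is not determinate on the legal states, so $\mathcal D^l_\Gamma$ has no sound and complete abstraction by Theorem 1(3). ∎

**Proof of Theorem 4**

It is undecidable whether a deterministic two-counter machine halts from zero counters (Minsky 1967). We may assume that its first instruction is an increment and that it idles once it reaches its control state $halt$.

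Let $\Gamma$ say that $on$ forms a single tower with bottom $C$, that each of two pointers marks exactly one block, and that exactly one of the nullary fluents for the control states holds. The heights of the pointers above $C$ represent the counters. Let $ok$ say that the current instruction does not increment a counter whose pointer is at the top. Executing one instruction under the precondition $ok$ has first-order successor state axioms and preserves $\Gamma$. Legal states have treewidth at most $1$.

*Item 1.* Add a unary fluent $used$. The action $tick(x)$ has precondition $x\neq C\wedge\neg used(x)\wedge ok$. It executes one instruction and makes $used(x)$ true. Initially both pointers mark $C$, the control state is the starting one, and no block is used. Take
$$m(f)=\#x.(x\ne C\wedge\neg used(x)),\qquad m(g)=\#x.used(x),$$
$$m(\alpha)=\pi x.\top?;tick(x),\qquad m(\beta)=\pi x.halt?;idle(x).$$
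The pair is regular and linear, and the mapping is flat and complete.

In a reachable state with values $(f,g)$, the machine has made $g$ steps and there are $f+g$ blocks above $C$. Both counters are at most $g$, so $f>0$ implies $ok$. Hence $m(\alpha)$ is executable iff $f>0$, and $m(\beta)$ is executable iff the machine halts within $g$ steps. The mapping is therefore executability-preserving, and every $(f,g)\in\mathbb N^2$ is the abstract state of a reachable state.

A sound and complete LIBAT exists. Its initial KB is $f\ge0\wedge g=0$, and $\alpha$ moves one unit from $f$ to $g$ when $f>0$. The action $\beta$ has no effect. Its precondition is $g\ge n$ if the machine halts at step $n$, and $\bot$ if it never halts.

By Lemma 1, in every sound and complete LIBAT the precondition of $\beta$ is satisfiable over $\mathbb N^2$ iff the machine halts. An algorithm producing such a LIBAT would thus decide halting.

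Now delete the feature $g$. If the machine never halts, the LIBAT above, without $g$, is sound and complete. Suppose that it halts at step $n$. The initial state with one block and the state after $n$ steps on $n+1$ blocks both have $f=0$, but only the latter admits $m(\beta)$. By Theorem 1(2), no sound and complete abstraction exists. So existence is undecidable.

*Item 2.* Omit $used$, and let $tick$ execute one instruction under the precondition $ok$. Let $reset$ be always possible and restore the starting configuration. Take only the trivial feature and
$$m(\beta)=reset;tick^*;halt?.$$
If the machine never halts, this program is never executable and a sound and complete LIBAT exists. If it halts, the program is executable on sufficiently tall towers but not on a single block. Then Theorem 1(3) excludes a sound and complete abstraction of $\mathcal D^l_\Gamma$.

*Item 3.* Let $\Gamma$ describe a single tower whose blocks each carry one letter, and let $b$ be an unconstrained nullary fluent. Given a first-order sentence $\eta$ on words, read its order as $on^+$. Take only the trivial feature and $m(\alpha)=\pi x.(b\wedge\eta)?;idle(x)$.

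The program is blocked whenever $b$ is false. So $m$ is determinate on the legal states iff no nonempty word satisfies $\eta$. This is a polynomial reduction from a problem that is not decidable in elementary time (Stockmeyer 1974). ∎
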